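# Fourier Learning with Cyclical Data Has an Iterated-Logarithm Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourier learning fits a periodic data stream with a model that has $D=2N+1$ Fourier coefficients in time. Yang et al. (2022) proved that $K$ cycles of streaming-SGD give error $\mathcal O(1/\sqrt K)$ for non-convex objectives and $\mathcal O(1/K)$ for strongly convex ones. These bounds gain nothing from the number $\Gamma$ of updates in a cycle. We strengthen them in two steps. For the unchanged algorithm and smooth coefficient networks, we prove the rates $\sqrt{D/(\Gamma K)}+(\log(eD)/K)^{2/3}$ and $D/(\Gamma K)+\log^2(eD)/K^2$. General results on incremental gradient methods have a power of $D$ in place of each logarithm. For a linear output layer with strongly convex losses, we then determine the minimax rate of gradient-based learning, up to absolute constants, for all $N$, $\Gamma\ge D$ and $K$. It is $(D/\Gamma)\rho_K$, where $\rho_0=\min\{\Gamma/D,D^D\}$ and $\rho_{k+1}=\log(1+\rho_k)$. Thus $\Theta(\log^*\rho_0)$ cycles are necessary and sufficient to reach the rate of independent sampling. The upper bound needs no smoothness, and it is attained by streaming-SGD with a preconditioner that depends only on the clock.

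## 1. Introduction

Traffic on recommender systems, search engines and mobile devices repeats daily or weekly, and models for such traffic are trained in the order in which the data arrive. Yang et al. (2022) proposed to build the period into the model through a truncated Fourier series in time, whose coefficients are trained by streaming-SGD. Their main result, Theorem 8, covers three cases. After $K$ cycles, the squared gradient norm is $\mathcal O(1/\sqrt K)$ with a constant step size and $\mathcal O(\log K/\sqrt K)$ with a diminishing one. Under strong convexity, the squared parameter error is $\mathcal O(1/K)$.

**Problem setup.** Normalize the period to one. Each cycle consists of $\Gamma$ steps at the phases $t_\tau=\tau/\Gamma$, $\tau=1,\dots,\Gamma$. Step $\tau$ supplies a fresh sample, or mini-batch, from a distribution $\mathcal D_\tau$. Let $D=2N+1$, and let $\psi(t)\in\mathbb R^D$ list the functions $1$, $\sqrt2\cos 2\pi nt$ and $\sqrt2\sin2\pi nt$ for $1\le n\le N$. We assume $\Gamma\ge D$, since otherwise the coefficients are not identifiable. Then

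$$\|\psi(t)\|^2=D,\qquad \frac1\Gamma\sum_{\tau=1}^\Gamma\psi(t_\tau)\psi(t_\tau)^\top=I. \tag{1}$$

With parameters $U=(\theta_1,\dots,\theta_D)$, the model and the objective are

$$f(x,t;U)=\sum_{n=1}^Da_n(x;\theta_n)\psi_n(t),\qquad L(U)=\frac1\Gamma\sum_{\tau=1}^\Gamma L_\tau(U),\qquad L_\tau(U)=\mathbb E_{\mathcal D_\tau}\,\ell(f(x,t_\tau;U),y).$$

When the $a_n$ are neural networks, the model is called an F-MLP.

**Motivation.** Cycles are long and few. The production experiment of Yang et al. uses $N=112$, a period of 28 days, and tens of millions of samples per day over three months. Hence $K\approx3$, and a bound of order $1/K$ says little. If the phases were drawn independently, one would expect the strongly convex rate $D/(\Gamma K)$. We ask how much of this rate survives the cyclic order, and how many cycles it takes to recover all of it.

### 1.1. Related Works

**Incremental gradient methods.** Streaming-SGD is an incremental gradient method with sampling noise. Suppose the $L_\tau$ are $\Lambda_{\max}$-smooth and their gradients deviate from $\nabla L$ by at most $\zeta$. The known error due to the ordering is $(\Lambda_{\max}\zeta/K)^{2/3}$ in the non-convex case (Mishchenko et al., 2020; Koloskova et al., 2024). If $L$ is $\mu$-strongly convex, it is $\tilde{\mathcal O}(\Lambda_{\max}^2\zeta^2/(\mu^3K^2))$ in function value, and this is tight for constant steps on general finite sums (Kim et al., 2025). Cho et al. (2023) and Li & Lyu (2025) include sampling noise in related federated settings.

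For an F-MLP, $\Lambda_{\max}$ and $\zeta^2$ can both be of order $D$, so the ordering terms become $DK^{-2/3}$ and $D^3K^{-2}$. Finer measures of gradient deviation can replace $\zeta$, but they leave $\Lambda_{\max}$ in place. Cai et al. (2023) obtain data-dependent improvements for convex problems.

**Block-cyclic and batched optimization.** Eichner et al. (2019) showed that cyclic order can slow the training of a single model, and proposed one model per block. Another option is to freeze the model for a whole cycle and run an accelerated mini-batch method (Ghadimi & Lan, 2013). Its guarantee needs smoothness, and it needs order $\log(\Gamma/D)$ cycles to reach error $D/\Gamma$ even on well-conditioned problems.

Duchi et al. (2018) prove lower bounds for batched optimization by hiding successively finer perturbations in nested regions. We borrow that idea, although our learner is fully sequential. Iterated logarithms also govern round complexity in best-arm identification (Agarwal et al., 2017).

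**Online learning.** Our preconditioner and the inequality for a single cycle come from the online Newton step of Hazan et al. (2007). Jacobsen et al. (2025) use curvature in a similar way, with features of time, to bound dynamic regret. Such regret bounds carry a logarithm of the number of samples. We remove it by resetting the preconditioner between cycles, and we show that no learner removes it faster.

### 1.2. Our Contributions

Theorem 2 sharpens all three parts of the theorem of Yang et al. for the same algorithm. The sampling error decays with the total number $\Gamma K$ of steps, and the ordering error depends only logarithmically on the bandwidth.

Our main results, Theorems 4 and 5, concern a linear output layer with $\mu$-strongly convex losses and gradients of second moment at most $G^2$. They show that the minimax squared error is

$$\Theta\!\left(\frac{G^2}{\mu^2}\cdot\frac D\Gamma\cdot\rho_K\right),\qquad\text{where}\quad \rho_0=\min\{\Gamma/D,\;D^D\},\quad\rho_{k+1}=\log(1+\rho_k). \tag{2}$$

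The constants are absolute, and the upper bound does not depend on the feature dimension.

## 2. Training F-MLP with Streaming-SGD

In cycle $k$, streaming-SGD starts from $U_{k-1}$ and performs the update $U\leftarrow U-(\eta_k/\Gamma)g_\tau$ for $\tau=1,\dots,\Gamma$. Here $g_\tau$ is the gradient of the mean loss on the current mini-batch. The result is $U_k$.

Yang et al. assume a Lipschitz gradient and bounded second moments, with constants that may grow with $N$. To expose the role of $N$, we use the following more specific conditions on the ingredients of the model.

**Assumption 1.** *There is $B\ge1$ such that: (i) $\ell\ge0$, and its derivative $\ell'$ in the first argument is bounded by $B$ and $B$-Lipschitz; (ii) each $\nabla_\theta a_n(x;\cdot)$ is bounded in norm by $B$ and $B$-Lipschitz; (iii) the law of $x$ under $\mathcal D_\tau$ has a density $p_\tau\le B$ with respect to a probability measure $\nu$ that does not depend on $\tau$.*

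The conditional law of the labels may change arbitrarily with the phase, and realizability is not required.

**Theorem 2 (Convergence of streaming-SGD).** *Let Assumption 1 hold, and put $\lambda=\log(eD)$. There are $c,C>0$, depending only on $B$, such that the following holds with*

$$\bar\eta(k)=c\min\Big\{\sqrt{\tfrac{\Gamma}{Dk}},\ (k\lambda^2)^{-1/3}\Big\},\qquad \varepsilon_K=\sqrt{\frac{D}{\Gamma K}}+\Big(\frac\lambda K\Big)^{2/3}.$$

- *If $\eta_k=\bar\eta(K)$, then $\min_{k<K}\mathbb E\|\nabla L(U_k)\|^2\le C\,(L(U_0)+1)\,\varepsilon_K$.*
- *If $\eta_k=\bar\eta(k)$, then $\min_{k<K}\mathbb E\|\nabla L(U_k)\|^2\le C\,(L(U_0)+\log(eK))\,\varepsilon_K$.*

*Suppose further that $L$ is $\mu$-strongly convex on a closed convex set $\mathcal U\ni U_0$, with minimizer $U^*$ there, and project onto $\mathcal U$ after each cycle. There are $k_0,C'$, depending only on $B$ and $\mu$, such that $\eta_k=3/(\mu(k+k_0))$ gives*

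$$\mathbb E\|U_K-U^*\|^2\le C'\Big(\frac{D}{\Gamma K}+\frac{\lambda^2}{K^2}\Big).$$

Appendix A contains the proof. The projection is inactive if the iterates stay in $\mathcal U$; Yang et al. likewise assume in their proof that the iterates stay in a bounded set.

Since $D\le\Gamma$, the theorem recovers their three rates, and for long cycles it improves the exponents from $1/2$ to $2/3$ and from $1$ to $2$. The ordering terms still do not decrease with $\Gamma$. The next section removes this obstacle for the output layer.

## 3. Fourier Learning with a Linear Output Layer

Let $a_n(x;\theta_n)=\langle\theta_n,\phi(x)\rangle$, where $\phi(x)\in\mathbb R^d$ is a fixed representation. View $U$ as a $D\times d$ matrix with the Frobenius norm, and write $U(t)=U^\top\psi(t)$. Then $L_\tau(U)=F_\tau(U(t_\tau))$, where $F_\tau(w)=\mathbb E_{\mathcal D_\tau}\ell(\langle w,\phi(x)\rangle,y)$. We allow any functions $F_\tau$ with the following properties. Assumption 1 is no longer used.

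**Assumption 3.** *Each $F_\tau$ is $\mu$-strongly convex on a closed convex set $\mathcal W\subset\mathbb R^d$. At each step of phase $\tau$, the learner queries one point $w\in\mathcal W$ and receives a vector $g$. Given the past, $\mathbb Eg$ is a subgradient of $F_\tau$ at $w$, and $\mathbb E\|g\|^2\le G^2$.*

Strong convexity of each $F_\tau$ is the same as strong convexity of $L$ at full bandwidth. Indeed, when $D=\Gamma$, the map $U\mapsto\Gamma^{-1/2}(U(t_\tau))_\tau$ is a bijective isometry.

Call $U$ *feasible* if $U(t_\tau)\in\mathcal W$ for all $\tau$, and define its approximation error by

$$\mathcal E(U)=\frac1\Gamma\sum_{\tau=1}^\Gamma\Big[F_\tau(U(t_\tau))-\min_{\mathcal W}F_\tau\Big].$$

An instance is *realizable* if $\mathcal E(U^*)=0$ for some feasible $U^*$.

### 3.1. Training with Preconditioned Streaming-SGD

The stochastic gradient in $U$ is $\psi(t_\tau)g^\top$. Algorithm 1 multiplies it by the inverse of a $D\times D$ matrix $A$, which records the phases visited in the current cycle.

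> **Algorithm 1** Preconditioned streaming-SGD
>
> **Input:** $\mu$, $\mathcal W$, and $U=U_0$ such that $U_0(t)$ is a constant point of $\mathcal W$.
>
> **For** $k=1,2,\dots$:
>
> 1. Set $A=(\Gamma/\rho_{k-1})I$ and $\alpha_\tau=1$ for all $\tau$. If $k=1$ and $\Gamma/D>D^D$, use instead $A=I$ and $\alpha_\tau=\min\{1,\tau/\lceil\Gamma/(2D)\rceil\}$.
> 2. **For** $\tau=1,\dots,\Gamma$, with $v=\psi(t_\tau)$:
>    - Let $w$ be the Euclidean projection of $U^\top v$ onto $\mathcal W$.
>    - Set $U\leftarrow U+A^{-1}v\,(w-U^\top v)^\top/(v^\top A^{-1}v)$.
>    - Query $w$ and receive $g$.
>    - Set $A\leftarrow A+\alpha_\tau vv^\top$, and then $U\leftarrow U-(\alpha_\tau/\mu)A^{-1}vg^\top$.
> 3. Output $U_k=U$.

The algorithm needs neither $K$ nor $G$. With rank-one updates of $A^{-1}$, a step costs $\mathcal O(Dd+D^2)$ operations and one Euclidean projection.

### 3.2. Convergence Analysis

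From now on, write $\kappa=G^2D/(\mu^2\Gamma)$.

**Theorem 4 (Upper bound).** *Under Assumption 3, for every $K\ge1$ and every feasible $U^*$, Algorithm 1 satisfies*

$$\mathbb E\|U_K-U^*\|^2\le C_0\Big(\kappa\rho_K+\frac{\mathcal E(U^*)}{\mu}\Big).$$

*Here $C_0$ is an absolute constant, and $C_0=4$ suffices when $\Gamma/D\le D^D$.*

Appendix B contains the proof. The second term comes from truncating the Fourier series, and it vanishes on realizable instances.

**Example 1.** *Take $D=225$ and $\Gamma=10^9$, the scale of the production experiment above with one sample per step. Then $\rho_1\approx15.3$, $\rho_2\approx2.8$ and $\rho_3\approx1.3$. On a realizable instance, the bound after three cycles is about $1.2\times10^{-6}\,G^2/\mu^2$.*

## 4. A Matching Lower Bound

A *learner* is any randomized rule that chooses each query from the earlier answers and outputs a matrix $\widehat U$ after $K$ cycles. It knows $N,\Gamma,K,\mu,G$ and $\mathcal W$. Its memory and computation are unrestricted.

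**Theorem 5 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $N\ge0$, $\Gamma\ge D$, $K\ge1$, $\mu,G>0$ and $d\ge C\log(e\Gamma)$. There is a ball $\mathcal W\subset\mathbb R^d$ such that, for every learner, some realizable instance of Assumption 3 gives*

$$\mathbb E\|\widehat U-U^*\|^2\ge c\,\kappa\rho_K.$$

*The instance has Gaussian gradient noise and satisfies $\mu I\preceq\nabla^2F_\tau\preceq2\mu I$.*

Appendix C contains the proof. Theorems 4 and 5 together establish (2).

The mechanism is as follows. During the first cycle, the learner must predict the minimizer from earlier phases. Predicting a band-limited signal is harder than reconstructing it afterwards, by a factor of about $\log(1+\text{signal-to-noise ratio})$, as in the Szegő–Kolmogorov prediction formula. A second, smaller signal can therefore be hidden in a ball around the minimizer that no query enters. In the second cycle the learner faces the same problem with the hidden signal, whose signal-to-noise ratio is the logarithm of the previous one.

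**Corollary 6.** *Let $k^*$ be the first index with $\rho_{k^*}\le1$. Then $k^*=\log^*\rho_0+\mathcal O(1)$. For $K\ge\max\{k^*,1\}$, the minimax error is $\Theta(\kappa/(K-k^*+1))$. Reaching error $\mathcal O(\kappa)$ requires $k^*-\mathcal O(1)$ cycles.*

Appendix D contains the proof. For comparison, suppose the phases are drawn independently and uniformly. Projected SGD on a $\mu$-strongly convex objective, with gradients of second moment at most $\bar G^2$, has squared error at most $4\bar G^2/(\mu^2n)$ after $n$ steps (Rakhlin et al., 2012, Lemma 1). Here $\bar G^2=DG^2$ and $n=\Gamma K$, so the error is at most $4\kappa/K$. Cyclic order is therefore worse by an unbounded factor for each fixed $K$, and it attains the same rate once $K\ge2k^*$.

## 5. Conclusion and Discussions

We sharpened each part of the convergence theorem for streaming-SGD, and we found the minimax rate of strongly convex Fourier learning with a linear output layer.

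The lower bound concerns learners that see gradients, over the class of Assumption 3. It does not exclude better rates for a particular loss when the raw samples are available. We also do not claim that Theorem 2 is tight. The minimax rate for non-convex coefficient networks remains open.

# Appendix

## A. Proof of Theorem 2

In this appendix, $c$, $C$ and $\Lambda$ depend only on $B$, except that in Section A.2 they may also depend on $\mu$.

### A.1. The Error of One Cycle

**Lemma 7.** *The gradient $\nabla L$ is bounded by $B^3$ and is $\Lambda$-Lipschitz. A cycle with step size $\eta\le c$, started at $U$, ends at $U-\eta(\nabla L(U)+\xi+e)$, where, given $U$,*

$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le CD/\Gamma,\qquad\mathbb E\|e\|^2\le C\eta^2\lambda^2.$$

*Proof.* For an array $h=(h_\tau(x))$, let $\|h\|_*^2=\Gamma^{-1}\sum_\tau\int h_\tau^2\,d\nu$. Let $f_U$ be the array $(f(x,t_\tau;U))$. Define a linear map $S_U$ whose $n$-th block is

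$$(S_Uh)_n=\frac1\Gamma\sum_\tau\psi_n(t_\tau)\int h_\tau(x)\nabla a_n(x;\theta_n)\,d\nu .$$

Apply Bessel's inequality and Parseval's identity for the orthonormal system (1) at each $x$, and use Jensen's inequality in $\nu$. This gives

$$\|S_Uh\|\le B\|h\|_*,\qquad\|f_U-f_{U'}\|_*\le B\|U-U'\|. \tag{3}$$

By Cauchy–Schwarz, we also have $|f(x,t;U)-f(x,t;U')|\le B\sqrt D\,\|U-U'\|$ pointwise.

Put $h_\tau(x;U)=p_\tau(x)\,\mathbb E_{\mathcal D_\tau}[\ell'(f(x,t_\tau;U),y)\mid x]$. It is bounded by $B^2$, and it is $B^2$-Lipschitz in the value $f(x,t_\tau;U)$. Take any points $X_\tau$ and any index set $I$, and let $h_\tau=h_\tau(\cdot;X_\tau)$. Replace each $\nabla a_n$ by its value at $U$. Since $|\psi_n|\le\sqrt2$,

$$\frac1\Gamma\sum_{\tau\in I}\nabla L_\tau(X_\tau)=S_U(\mathbb 1_Ih)+R,\qquad\|R\|\le\frac C\Gamma\sum_{\tau\in I}\|X_\tau-U\|. \tag{4}$$

In particular, $\nabla L(U)=S_Uh(\cdot;U)$ has norm at most $B^3$. Subtract this identity from (4) with $I=\{1,\dots,\Gamma\}$. Writing $\delta_\tau(x)=f(x,t_\tau;X_\tau)-f(x,t_\tau;U)$, we obtain

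$$\Big\|\frac1\Gamma\sum_\tau\nabla L_\tau(X_\tau)-\nabla L(U)\Big\|\le B^3\|\delta\|_*+\frac C\Gamma\sum_\tau\|X_\tau-U\|. \tag{5}$$

Taking all $X_\tau$ equal and using (3) shows that $\nabla L$ is $\Lambda$-Lipschitz.

**Increments.** Now let $X_\tau$ be the point at which the $\tau$-th gradient of the cycle is evaluated, so that $X_1=U$. The vectors $\xi_\tau=g_\tau-\nabla L_\tau(X_\tau)$ are martingale differences with second moments at most $B^4D$. Their average $\xi$ has the stated properties, and $e$ is the vector on the left of (5).

Fix $s$, and put $m_\tau=(\mathbb E\|X_\tau-X_s\|^2)^{1/2}$ for $\tau\ge s$. Apply (4) with base point $X_s$ and $I=\{s,\dots,\tau-1\}$. By (3) and $D\le\Gamma$,

$$m_\tau\le C\eta\sqrt{t_\tau-t_s}+C\eta\max_{s\le j<\tau}m_j .$$

If $C\eta\le1/2$, induction on $\tau$ gives, with a larger $C$,

$$\mathbb E\|X_\tau-X_s\|^2\le C\eta^2(t_\tau-t_s). \tag{6}$$

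**Chaining.** We bound $\delta$ by the dyadic argument of the Rademacher–Menshov inequality. Split $(0,1]$ into $2^l$ equal half-open cells, and let $\pi_l(\tau)$ be the first index in the cell of $t_\tau$. With $J=\lceil\log_2D\rceil$, telescope $\delta_\tau$ along

$$X_{\pi_0(\tau)}=U,\ X_{\pi_1(\tau)},\ \dots,\ X_{\pi_J(\tau)},\ X_\tau .$$

On a cell of level $l$, both $\pi_l$ and $\pi_{l-1}$ are constant. The $l$-th difference on that cell is therefore a restriction of $f_{X_{\pi_l}}-f_{X_{\pi_{l-1}}}$. By (3) and (6), its expected squared $\|\cdot\|_*$-norm is at most $C\eta^22^{1-l}$. Summing over the cells gives $C\eta^2$ for each level.

For the last difference, the pointwise bound and (6) give $CD\eta^22^{-J}\le C\eta^2$. Minkowski's inequality now yields $\mathbb E\|\delta\|_*^2\le C\eta^2(J+1)^2$. Substituting this and (6) into (5) proves the bound on $e$. $\square$

### A.2. Strongly Convex Case

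Choose $k_0\ge3$ so that $\eta_k\le\min\{c,\mu/(2\Lambda^2)\}$. The point $U^*$ is the projection of $U^*-\eta_k\nabla L(U^*)$ onto $\mathcal U$. For $U\in\mathcal U$,

$$\|U-U^*-\eta_k(\nabla L(U)-\nabla L(U^*))\|^2\le(1-\tfrac32\eta_k\mu)\|U-U^*\|^2 .$$

Let $E_k=\mathbb E\|U_k-U^*\|^2$. Projections are non-expansive, so Lemma 7 and Young's inequality give

$$E_k\le(1-\eta_k\mu)E_{k-1}+C(\eta_k^2D/\Gamma+\eta_k^3\lambda^2).$$

With $j=k+k_0$, this implies

$$j(j-1)(j-2)E_k\le(j-1)(j-2)(j-3)E_{k-1}+C(jD/\Gamma+\lambda^2).$$

Since $\|\nabla L\|\le B^3$, we have $E_0\le(2B^3/\mu)^2$. Summing over $k$ proves the claim.

### A.3. Non-Convex Case

For $\eta_k\le\min\{c,1/(6\Lambda)\}$, smoothness and Lemma 7 give

$$\mathbb EL(U_k)\le\mathbb EL(U_{k-1})-\frac{\eta_k}4\mathbb E\|\nabla L(U_{k-1})\|^2+C(\eta_k^2D/\Gamma+\eta_k^3\lambda^2).$$

The last term is at most $C/K$ for the constant step size and at most $C/k$ for the diminishing one. In both cases $\sum_{k\le K}\eta_k\ge K\bar\eta(K)\ge c/\varepsilon_K$. Summing over $k$ and using $L\ge0$ completes the proof. $\square$

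## B. Proof of Theorem 4

We first record a property of the recursion in (2).

**Lemma 8.** *For every $Y>0$ there is $c_Y>0$ such that, for $0<x\le Y$,*

$$c_Y\le\frac1{\log(1+x)}-\frac1x\le\frac12 .$$

*Proof.* The upper bound says that $\log(1+x)\ge2x/(2+x)$. Both sides vanish at zero, and their derivatives satisfy $1/(1+x)\ge4/(2+x)^2$. For the lower bound, the middle expression is continuous and positive on $(0,Y]$, and it tends to $1/2$ at zero. $\square$

Let $E_k=\mathbb E\|U_k-U^*\|^2$. Each point of $\mathcal W$ has a subgradient of norm at most $G$, so strong convexity gives $\operatorname{diam}\mathcal W\le2G/\mu$. By (1), $E_0\le4G^2/\mu^2$.

### B.1. An Inequality for One Cycle

Write $\|U\|_A^2=\operatorname{tr}(U^\top AU)$. Let $A_\tau$ be the matrix after step $\tau$, with $A_0=sI$, and put $b_\tau=\log\det A_\tau$.

Consider step $\tau$, with $v=\psi(t_\tau)$ and $u=U^*(t_\tau)$. Among all $\Delta$ with $\Delta^\top v=r$, the smallest in $\|\cdot\|_A$ is $A^{-1}vr^\top/(v^\top A^{-1}v)$, and its norm is proportional to $\|r\|$. The first update of the step is therefore the $A_{\tau-1}$-projection onto the convex set $\{U:U^\top v\in\mathcal W\}$, which contains $U^*$. After that update, $U^\top v=w$.

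Let $U$ and $U^+$ be the iterates before and after the whole step. Expanding the square gives

$$\|U^+-U^*\|_{A_\tau}^2\le\|U-U^*\|^2_{A_{\tau-1}}+\alpha_\tau\|w-u\|^2-\frac{2\alpha_\tau}\mu\langle g,w-u\rangle+\frac{\alpha_\tau^2}{\mu^2}\,v^\top A_\tau^{-1}v\,\|g\|^2 .$$

By strong convexity, given the past,

$$\langle\mathbb Eg,w-u\rangle\ge\frac\mu2\|w-u\|^2-\big[F_\tau(u)-\min_{\mathcal W} F_\tau\big].$$

Also $\alpha_\tau v^\top A_\tau^{-1}v=1-\det A_{\tau-1}/\det A_\tau\le b_\tau-b_{\tau-1}$. Summing over the cycle and using $\alpha_\tau\le1$, we get

$$\mathbb E\|U_k-U^*\|^2_{A_\Gamma}\le sE_{k-1}+\frac{2\Gamma}\mu\mathcal E(U^*)+\frac{G^2}{\mu^2}\sum_\tau\alpha_\tau(b_\tau-b_{\tau-1}). \tag{7}$$

### B.2. Induction over Cycles

Suppose that $\alpha_\tau\equiv1$ and $s=\Gamma/\rho$, where $\rho=\rho_{k-1}$. By (1), $A_\Gamma=s(1+\rho)I$, so $b_\Gamma-b_0=D\rho_k$. Then (7) becomes

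$$E_k\le\frac{E_{k-1}}{1+\rho}+\frac{\rho}{1+\rho}\Big(\frac{2\mathcal E(U^*)}\mu+\kappa\rho_k\Big).$$

Assume $E_{k-1}\le C_0(\kappa\rho+\mathcal E(U^*)/\mu)$ for some $C_0\ge2$. Then

$$E_k\le C_0\Big(\kappa\,\frac{\rho(1+\rho_k/2)}{1+\rho}+\frac{\mathcal E(U^*)}\mu\Big)\le C_0\Big(\kappa\rho_k+\frac{\mathcal E(U^*)}\mu\Big).$$

The last step is equivalent to $\rho_k\ge2\rho/(2+\rho)$, which is Lemma 8.

If $\Gamma/D\le D^D$, then $E_0\le4\kappa\rho_0$, and the theorem follows with $C_0=4$.

### B.3. The First Cycle When $\Gamma/D>D^D$

It remains to start the induction at $k=1$ in this case. Here $s=1$. Put $j_0=\lceil\Gamma/(2D)\rceil$. Only $j_0-1$ weights are below one, so (1) gives $(\Gamma/2)I\preceq A_\Gamma\preceq2\Gamma I$. Since $\alpha_\tau=j_0^{-1}\sum_{j=0}^{j_0-1}\mathbb 1[\tau>j]$,

$$\sum_\tau\alpha_\tau(b_\tau-b_{\tau-1})=\frac1{j_0}\sum_{j=0}^{j_0-1}(b_\Gamma-b_j)\le\frac D{j_0}\sum_{j=0}^{j_0-1}\log\frac{2\Gamma}{\lambda_{\min}(A_j)} . \tag{8}$$

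We claim that the $j$-th logarithm is at most $CD\log(e\Gamma/(j+1))$, with $C$ absolute. For $j<2D$, this follows from $A_j\succeq I$ and $\Gamma\ge D^2$.

For $j\ge2D$, let $r=\lfloor j/(2D)\rfloor\ge j/(4D)$. The indices $j-rD+1,\dots,j$ have weights at least $j/(2\Gamma)$. Their phases split into $r$ arithmetic progressions, each with $D$ points and spacing $\delta=r/\Gamma$. Note that $D\delta\le1/2$.

Let $p=\langle u,\psi\rangle$ with $\|u\|=1$, so that $\max_t|p(t)|\ge1$. The function $e^{2\pi\mathrm iNt}p(t)$ is a polynomial of degree at most $D-1$ in $e^{2\pi\mathrm it}$. On the unit circle, the $i$-th and $l$-th nodes of a progression $\mathcal P$ are at distance at least $4|i-l|\delta$. Lagrange interpolation gives

$$1\le\max_{\mathcal P}|p|\sum_{i=0}^{D-1}\frac{2^{D-1}}{(4\delta)^{D-1}\,i!\,(D-1-i)!}=\frac{\max_{\mathcal P}|p|}{\delta^{D-1}(D-1)!}\le\Big(\frac{e}{D\delta}\Big)^D\max_{\mathcal P}|p| .$$

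Hence

$$\lambda_{\min}(A_j)\ge\frac j{2\Gamma}\cdot\frac j{4D}\cdot\Big(\frac j{4e\Gamma}\Big)^{2D},$$

which proves the claim.

By $j_0!\ge(j_0/e)^{j_0}$, the right side of (8) is at most $CD^2\log(2e^2D)$. Since $\rho_1=\log(1+D^D)$, this is at most $C'D\rho_1$. Now (7) gives $E_1\le C_0(\kappa\rho_1+\mathcal E(U^*)/\mu)$ for an absolute $C_0\ge4$. Section B.2 covers the later cycles. $\square$

## C. Proof of Theorem 5

The proof has three parts.

- We bound from below the prediction error of a Gaussian trigonometric polynomial.
- We show that a signal smaller than this error can be hidden for one more cycle.
- We choose the sizes of the successive signals.

All constants in this appendix are absolute. Put $M=\lfloor N/4\rfloor$ and $D'=4M+1$, so that $D/7\le D'\le D$. If $M\ge1$, then also $D/15\le M\le D/8$ and $D'\le5M$.

### C.1. Predicting a Band-Limited Signal

For $z>0$, let $Z$ be a real trigonometric polynomial of degree at most $2M$ whose $D'$ coefficients in the orthonormal basis are independent $\mathcal N(0,z/\Gamma)$ variables. Let $P_z(\tau)$ be the conditional variance of $Z(t_\tau)$ given the readings $Z(t_j)+\xi_j$ for $1\le j<\tau$. The $\xi_j$ are independent standard normal variables.

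**Lemma 9.** *(a) We have $\Gamma P_z(\tau)\le zD'$. If $z\ge1$, then $\Gamma P_z(\tau)\ge D'/2$.*

*(b) Suppose $M\ge1$, $0<a\le\cot(\pi t_\tau/2)$ and $(1+2a)^{10M}\le z\le\Gamma/D$. Then $\Gamma P_z(\tau)\ge M^2a/4$.*

*Proof.* The posterior precision of the coefficients is $(\Gamma/z)I$ plus the Gram matrix of the earlier phases. By (1), it lies between $(\Gamma/z)I$ and $(\Gamma/z+\Gamma)I$. This proves (a). The same description gives

$$P_z(\tau)=\max_{p\ne0}\frac{p(t_\tau)^2}{(\Gamma/z)\int_0^1p^2+\sum_{j<\tau}p(t_j)^2}, \tag{9}$$

where $p$ ranges over trigonometric polynomials of degree at most $2M$.

For (b), we test (9) with the square of a window from filter design (Saramäki, 1989). Let $Q$ be the even polynomial of degree $2M$ defined by

$$Q(\cos\vartheta)=\frac{\sin((2M+1)\vartheta)}{(2M+1)\sin\vartheta}.$$

Let $h=\arctan(a)/\pi$. The condition on $a$ says that $t_\tau+2h\le1$. Define

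$$p(t_\tau+h+s)=Q(x)^2,\qquad x=\frac{\cos\pi s}{\cos\pi h}.$$

Then $p$ has period one and degree $2M$, and $p(t_\tau)=1$.

For $h\le|s|\le1/2$, concavity of the cosine gives $1-x^2\ge1-x\ge\pi a(|s|-h)$. Since $Q(x)^2\le\min\{1,(4M^2(1-x^2))^{-1}\}$ on $[0,1]$, we get $p^2\le\Phi(|s|-h)$, where

$$\Phi(u)=\min\{1,(4\pi M^2au)^{-2}\},\qquad\int_0^\infty\Phi=\frac1{2\pi M^2a}.$$

Modulo one, every earlier phase lies in this range of $s$. As $\Phi$ is non-increasing,

$$\sum_{j<\tau}p(t_j)^2\le2+\frac{\Gamma}{\pi M^2a}.$$

For $|s|<h$, we have $1\le x\le\sqrt{1+a^2}$, and so $Q(x)\le(x+\sqrt{x^2-1})^{2M}\le(1+2a)^{2M}$. Since $2h\le a$,

$$\int_0^1p^2\le a(1+2a)^{8M}+\frac1{\pi M^2a}.$$

Finally, $Ma\le(1+2a)^M$. It follows that $z\ge(Ma)^2(1+2a)^{8M}$ and $M^2a\le Mz\le\Gamma$. The denominator in (9) is therefore at most $(3+2/\pi)\Gamma/(M^2a)$, which proves (b). $\square$

### C.2. Hiding One Signal per Cycle

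Fix a smooth $\omega:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$. There is $\beta\ge1$, independent of $d$, such that the gradient and the Hessian of $u\mapsto\omega(\|u\|)\langle v,u\rangle$ have norm at most $\beta\|v\|$. Put $\epsilon=1/(64\beta^2)$.

We use the inequality of Anderson (1955): for a centered Gaussian vector $X$, the probability $\Pr(\|X-u\|\le r)$ is largest at $u=0$.

**Lemma 10.** *Let $0\le k\le\min\{K,\Gamma\}$, $z_0=\Gamma/D$ and $z_1,\dots,z_k>0$. Let $q_0\equiv1,q_1,\dots,q_k$ be trigonometric polynomials of degree at most $N-2M$ with values in $(0,1]$. Suppose that*

$$q_{i+1}(t_\tau)^2\,z_{i+1}D'\le\epsilon\,q_i(t_\tau)^2\,\Gamma P_{z_i}(\tau)\qquad\text{for all }i<k\text{ and all }\tau. \tag{10}$$

*Then the conclusion of Theorem 5 holds with $\rho_K$ replaced by*

$$\frac{\int_0^1q_k^2}{1/z_k+K-k}.$$

*Proof.* **The instance.** Let $Z_0,\dots,Z_k$ be independent $\mathbb R^d$-valued polynomials. The coordinates of $Z_i$ are independent copies of $Z/\sqrt d$ with $z=z_i$. Put $V_i=q_iZ_i$ and $U^*(t)=\sum_{i\le k}V_i(t)$. This sum has degree at most $N$.

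Fix $\tau$, and evaluate all polynomials at $t_\tau$. Define

$$u_i=V_0+\dots+V_i,\qquad r_i^2=\tfrac12q_i^2P_{z_i}(\tau),\qquad\sigma_i^2=\mathbb E\|V_i\|^2=q_i^2z_iD'/\Gamma .$$

The radii $r_i$ are positive and deterministic. Let $\mathcal B_i$ be the closed ball of radius $r_i$ about $u_i$. Define

$$F^0_\tau(w)=\tfrac12\|w\|^2-\langle V_0,w\rangle,\qquad F^{i+1}_\tau(w)=F^i_\tau(w)-\omega\Big(\frac{\|w-u_i\|}{r_i}\Big)\langle V_{i+1},w-u_i\rangle .$$

The instance has $F_\tau=F_\tau^k$, the domain $\mathcal W=\{\|w\|\le2\}$, and independent gradient noise $\mathcal N(0,\beta^2I/d)$.

**Validity.** Let $\Omega$ be the event that $\|V_i\|^2\le2\sigma_i^2$ for all $i$ and $\tau$. Condition (10) says that $\sigma_{i+1}^2\le2\epsilon r_i^2$, and Lemma 9(a) gives $r_{i+1}^2\le\sigma_{i+1}^2/2$. On $\Omega$, we therefore have

$$\|V_{i+1}\|\le r_i/(4\beta),\qquad r_{i+1}\le r_i/8 .$$

Hence $\mathcal B_{i+1}$ lies within distance $3r_i/8$ of $u_i$.

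The Hessian of $F^{i+1}_\tau-F^i_\tau$ has norm at most $1/4$, and it vanishes outside the annulus $r_i/2\le\|w-u_i\|\le r_i$. These annuli are disjoint, so $\frac34I\preceq\nabla^2F_\tau\preceq\frac54I$. Near $u_k$, the gradient of $F_\tau$ is $w-u_k$. Moreover, $\sigma_0\le1$ gives $\|u_k\|\le\sqrt2+r_0/2<2$.

On $\Omega$, the instance is thus realizable by $U^*$, with $\mu=3/4$ and $G^2=25+\beta^2$. Rescaling the argument and the values gives any other pair $(\mu,G)$. This multiplies squared errors by an absolute constant times $G^2/\mu^2$, so it suffices to treat the present pair.

**An auxiliary run.** Consider the run in which cycle $i+1$ is answered with the gradient of $F_\tau^{\min\{i,k\}}$, using the same noise and the same internal randomness of the learner. On $\Omega$, we have $\nabla F_\tau^k=\nabla F_\tau^i$ outside $\mathcal B_i$. The two runs therefore coincide on $\Omega$, provided that for every $i<k$ each auxiliary query in cycle $i+1$ misses the ball $\mathcal B_i$ of its phase.

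We can write $\nabla F^i_\tau(w)=g_0-JZ_i(t_\tau)$. The vector $g_0$ and the matrix $J$ depend only on $w$, $\tau$ and $Z_0,\dots,Z_{i-1}$, and $\|J\|\le\beta$. Without changing the law of the auxiliary run, represent its noise as

$$-J\xi+(\beta^2I-JJ^\top)^{1/2}\xi',$$

where $\xi,\xi'$ are fresh independent $\mathcal N(0,I/d)$ vectors. An answer based on $F^i_\tau$ then depends on $Z_i$ only through the reading $Z_i(t_\tau)+\xi$. It does not involve $Z_{i+1},\dots,Z_k$.

**The queries miss.** Fix $i<k$ and step $\tau$ of cycle $i+1$. Condition on $Z_0,\dots,Z_{i-1}$, on all earlier readings and vectors $\xi'$, and on the learner's randomness. The query is then fixed, while $u_i$ is Gaussian with covariance $(2r_i^2/d)I$. By Anderson's inequality, the query lies in $\mathcal B_i$ with probability at most $\Pr(\chi^2_d\le d/2)\le e^{-d/16}$.

Each inequality defining $\Omega$ fails with probability $\Pr(\chi_d^2>2d)\le e^{-d/16}$. There are at most $3\Gamma^2$ events of the two kinds. For $d\ge C\log(e\Gamma)$, with probability at least $3/4$, the event $\Omega$ holds and the two runs coincide.

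**The final error.** Condition in the same way at the end of the auxiliary run, now on $Z_0,\dots,Z_{k-1}$. There are $K-k$ readings of each $Z_k(t_\tau)$. By (1), the coefficients of $Z_k$ are conditionally independent Gaussians with variance $v/d$, where $v=\Gamma^{-1}(1/z_k+K-k)^{-1}$.

The squared distance from $U^*$ to its conditional mean is thus an average of $d$ i.i.d. non-negative Gaussian quadratic forms. Each has mean $m=vD'\int q_k^2$ and variance at most $2m^2$. By the inequalities of Anderson and Chebyshev, the auxiliary output satisfies

$$\Pr\big(\|\widehat U-U^*\|^2\le m/2\big)\le8/d\le1/4 .$$

So with probability at least $1/2$, the event $\Omega$ holds and the real run has squared error above $m/2$. Some instance in $\Omega$ therefore has expected squared error at least $m/4$. Since $D'\ge D/7$, the lemma follows. $\square$

### C.3. Choosing the Signals

Let $H_n$ be the probability density on the circle proportional to $\cos^{2n}(\pi s)$. It has degree $n$. Its normalizing integral is $\binom{2n}n4^{-n}\ge1/(2n+1)$, and $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$. Hence

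$$\int_{\delta\le|s|\le1/2}H_n\le(2n+1)e^{-\pi^2n\delta^2}. \tag{11}$$

Put $\gamma=\epsilon/1200$. Choose a sufficiently large absolute constant $D_0$, and then a sufficiently large absolute constant $Y\ge D_0^{D_0}$. Let $k$ be the smaller of $K$ and the first index $i$ with $\rho_i\le Y$.

**The general construction.** If $k=0$, condition (10) is empty. Suppose $k\ge1$, which forces $D>D_0$. We have $\rho_1\le1+D\log D\le D^2$, and $\rho_{i+1}\le\rho_i/2$ while $\rho_i>Y$. Thus $k\le2+2\log_2D\le\Gamma$. Set

$$q=H_{\lfloor\sqrt D\rfloor}*\mathbb 1_{[1/6,1/2]},\qquad q_i=q^i,\qquad z_i=\gamma\min\{\rho_i,D\}\quad(1\le i\le k).$$

Then $0<q\le1$, and the degrees are at most $k\sqrt D\le N/2\le N-2M$. By (11), $q\le1/D$ on $[2/3,1]$ and $q\ge1-1/D$ on $[1/4,5/12]$. In particular, $\int q_k^2\ge1/12$.

Condition (10) now reads $q(t_\tau)^2z_{i+1}D'\le\epsilon\Gamma P_{z_i}(\tau)$. Let $i<k$. Then $\rho_i>Y$ and $\gamma\sqrt{\rho_i}\le z_i\le\Gamma/D$. Since $Y$ is large, $\log z_i\ge\rho_{i+1}/3$. There are two cases.

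- If $t_\tau>2/3$, the left side is at most $\gamma D'$, and Lemma 9(a) gives (10).
- If $t_\tau\le2/3$, put $m=\min\{\rho_{i+1},D\}/60$ and $a=m/M$. Then $a\le1/4<\cot(\pi/3)$ and $(1+2a)^{10M}\le e^{20m}\le z_i$. By Lemma 9(b), the right side is at least $\epsilon Mm/4$. The left side is at most $60\gamma m\cdot5M=\epsilon Mm/4$.

For every $k\ge0$, Lemma 10 therefore gives the lower bound $c\kappa/(1/z_k+K-k)$.

Suppose that $\rho_k\le YD$. Then $z_k\ge\gamma\rho_k/Y$. If $k=K$, the theorem follows. If $k<K$, then $\rho_k\le Y$, and Lemma 8 gives $1/\rho_K\ge1/\rho_k+c_Y(K-k)$. The theorem follows again.

**The remaining case.** Suppose that $\rho_k>YD$. Then $k=K$ and $D>D_0$. Since $\rho_2\le\log(1+D^2)\le D$, we must have $K=1$. Put $b=\exp(-\rho_1/(4D))$, so that $\frac12D^{-1/4}\le b\le e^{-Y/4}$. We apply Lemma 10 with $k=1$ and

$$q_1=H_M*\big(\sqrt{b/t}\;\mathbb 1_{[b,1/2]}(t)\big),\qquad z_1=\gamma M/b .$$

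Again $0<q_1\le1$. By (11), the mass of $H_M$ outside $[-b/4,b/4]$ is at most $D^{-2}$. It follows that:

- $q_1(t)\le2\sqrt{b/t}$ on $[b/2,2/3]$;
- $q_1(t)\le D^{-2}$ on the rest of $(0,1]$;
- $q_1(t)\ge\frac12\sqrt{b/t}$ on $[2b,1/4]$.

For $t=t_\tau\in[b/2,2/3]$, take $a=1/(3t)$. The function $t\cot(\pi t/2)$ is decreasing and exceeds $1/3$ at $t=2/3$, so $a\le\cot(\pi t/2)$. Also,

$$(1+2a)^{10M}\le b^{-20M}\le e^{5\rho_1/8}\le e^{\rho_1}-1=\rho_0\le z_0 .$$

Lemma 9(b) gives $\Gamma P_{z_0}(\tau)\ge M^2/(12t)$. Since $q_1(t)^2z_1D'\le20\gamma M^2/t$, condition (10) holds at these phases. At all other phases $q_1^2z_1\le\gamma$, and Lemma 9(a) gives (10). Finally,

$$z_1\int_0^1q_1^2\ge\frac{\gamma M}4\log\frac1{8b}\ge c\rho_1 .$$

Lemma 10 completes the proof. $\square$

## D. Proof of Corollary 6

Let $\log^{(k)}$ be the $k$-fold logarithm, and let $\log^*\rho_0$ be the first $k$ with $\log^{(k)}\rho_0\le1$. For $x\ge1$, we have $\log(3+x)\le2+\log x$. By induction,

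$$\log^{(k)}\rho_0\le\rho_k\le2+\log^{(k)}\rho_0\qquad\text{for }k\le\log^*\rho_0 .$$

By Lemma 8, once $\rho_k$ is below a given constant, it falls to at most one within a bounded number of further steps. Hence $k^*=\log^*\rho_0+\mathcal O(1)$. For the same reason, $\rho_K=\mathcal O(1)$ forces $K\ge k^*-\mathcal O(1)$.

Since $\rho_0\ge1$, we have $\log2\le\rho_{k^*}\le1$. Lemma 8 with $Y=1$ then gives $1/\rho_K=\Theta(K-k^*+1)$ for $K\ge k^*$. The corollary now follows from Theorems 4 and 5. $\square$
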